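# Worst-Case Minimax Rates for Learning Proximal Bridge Functions in Projected Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust proximal estimators for continuous treatments need a treatment bridge function. It is usually fitted by a min-max problem between a bridge class and a critic class. Wu et al. (2024) state a bound on the projected error of this fit whose only complexity term belongs to the critic. We determine when such a bound is possible and when it can be beaten, under their boundedness, realizability and closedness assumptions.

No estimator satisfies the bound uniformly, even with a known policy function and a two-dimensional critic. For an independently fitted policy, adding a global entropy term for the bridge class repairs it.

Suppose next that the bridge class has sup-norm entropy $O(u^{-\alpha})$, and that $J$ known local features approximate the critic class within $O(J^{-1/\gamma})$. In the worst case over such classes, the minimax projected error is $n^{-1/\kappa}$, where
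$$\kappa=\max\{2+\min(\alpha,\gamma),\ \alpha,\ 2+\gamma/2,\ 1+(\alpha+\gamma)/2\},$$
up to a logarithm when $\alpha=2$. The critic's regression rate $n^{-1/(2+\gamma)}$ therefore has the optimal exponent exactly when $\gamma\le\alpha\le\gamma+2$. One estimator attains all five regimes, without estimating the policy.

## 1 Introduction

Unmeasured confounding biases estimates of a dose-response curve. Proximal causal learning (PCL) removes this bias using two proxies and two bridge functions, each of which solves a conditional moment equation (Miao et al., 2018; Cui et al., 2024). The accuracy of the resulting estimators depends on how well these equations are solved from data.

Wu et al. (2024) developed a doubly robust PCL estimator for continuous treatments. They learn the treatment bridge at all doses through one min-max problem. Their Theorem 6.2 bounds its projected error by the critical radius of the critic class plus the error of an estimated policy function. The bridge class enters only through its sup-norm.

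This would be a large gain over earlier min-max analyses, which pay for the harder of the two classes. However, the proof applies a concentration bound for a fixed bridge to the fitted bridge. Two questions follow. Can the bridge class really be free of charge? And must one pay the full price of the critic?

We answer both. The bridge class is free up to a sharp threshold, well beyond the point where it becomes more complex than the critic. When the critic is the more complex class and has local linear approximations, its regression rate can be beaten by a power of $n$.

**Contributions.** Under the assumptions of Wu et al. on the two classes, we prove the following.

1. No estimator satisfies the critic-only bound uniformly. We give a corrected bound for their estimator with an independently fitted policy, and show that both of its complexity terms are needed.
2. Under polynomial entropy and local approximation conditions, we find the worst-case minimax exponent for both bridges. The lower bounds cover all estimators, including unbounded ones.
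3. A cross-fold estimator attains this exponent. It improves on the rate $n^{-1/(2+\max(\alpha,\gamma))}$ of the usual entropy analysis whenever $\alpha\ne\gamma$.
4. For a range of Hölder classes, we obtain the exact rate for those classes themselves.

## 2 Background

**Proximal learning with continuous treatments.** After Wu et al. (2024), Bozkurt et al. (2025, 2026) gave doubly robust estimators based on kernel and neural mean embeddings. Ham et al. (2026) developed inference under product conditions on the bridge errors. We study the bridge errors that such guarantees take as inputs.

**Upper bounds for bridge functions.** Dikkala et al. (2020), Kallus et al. (2021) and Bennett et al. (2023) control projected error by critical radii involving both classes. Computed from entropy exponents, these radii are at best $n^{-1/(2+\max(\alpha,\gamma))}$. For series estimators, Chen and Pouzo (2012) obtain first-stage rates governed by the instrument sieve under entropy-integral conditions. A critic-only rate for Donsker bridge classes is thus anticipated by their work. We locate the point at which it fails.

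**Debiased projected losses.** Multiplying moments from independent folds comes from split-sample and jackknife instrumental variables (Angrist and Krueger, 1995). Bibaut et al. (2024) use such a loss for nonparametric models with many discrete instruments, and theirs is the closest estimator to ours. Ghassami et al. (2025) debias the projected loss with an influence function. Our addition is a uniform analysis that is sharp in the complexity of both classes.

**Lower bounds.** Hall and Horowitz (2005) and Chen and Reiss (2011) study the unprojected error under conditions on ill-posedness. We impose no such conditions. Our constructions use the random-sign mixtures of nonparametric testing (Ingster and Suslina, 2003; Robins et al., 2009) and the small-bias sets of Naor and Naor (1993). We know of no earlier matching bounds for the problem considered here.

## 3 Proximal Causal Inference

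**Problem setup.** We observe $n$ independent copies of $(A,Z,W,X,Y)$, with dose $A\in[0,1]$, proxies $Z,W$, covariates $X$ and outcome $Y=Y(A)$. For a hidden confounder $U$,
$$Y(a)\perp A\mid U,X,\qquad Y\perp Z\mid A,U,X,\qquad W\perp(A,Z)\mid U,X.$$
Write $V=(A,W,X)$ and $\operatorname{proj}(\cdot)=\mathbb E[\,\cdot\mid V]$. The policy function $p=p(a\mid w,x)$ is positive on $[0,1]$. A treatment bridge $q_0(A,Z,X)$ solves $\operatorname{proj}(q_0)=1/p$.

The risk of an estimator is
$$\mathcal R(\hat q)=\mathbb E\|\operatorname{proj}(\hat q-q_0)\|_2^2,$$
where the norm is over a fresh observation. We call $\mathcal R^{1/2}$ the projected error. It is the same for every solution $q_0$, and we do not assume completeness.

The following is Assumption 6.1 of Wu et al. on the bridge class $\mathcal Q$ and the critic class $\mathcal M$. We rescale $\mathcal M$ so that their stabilizer weight is $1/2$.

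**Assumption 3.1.** (1) Functions in $\mathcal Q$ and $\mathcal M$ are bounded by $L\ge1$. (2) $\mathcal M$ is symmetric and star-shaped. (3) (Realizability) $q_0\in\mathcal Q$. (4) (Closedness) $\operatorname{proj}(q-q_0)\in\mathcal M$ for every $q\in\mathcal Q$.

Given a policy estimate $\hat p$, their estimator is
$$\hat q_{\rm mm}\in\arg\min_{q\in\mathcal Q}\sup_{m\in\mathcal M}\Phi(q,m),\qquad \Phi(q,m)=P_n[(q-1/\hat p)m]-\tfrac12P_nm^2.\tag{1}$$
Let $\omega_i$ be independent uniform signs and define
$$\overline R_n(\delta)=\mathbb E\sup_{m\in\mathcal M,\ \|m\|_2\le\delta}\Big|\frac1n\sum_i\omega_im(V_i)\Big|.$$
A critical radius is any $\delta_n>0$ with $\overline R_n(\delta_n)\le\delta_n^2$.

Theorem 6.2 of Wu et al. is a tail bound, and the constants in its proof depend only on the sup-norm bounds. Integrating it would give
$$\mathcal R(\hat q_{\rm mm})\le C\big(\delta_n^2+n^{-1}+\mathbb E\|1/p-1/\hat p\|_2^2\big).\tag{2}$$
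We introduce our estimator in Sec. 4, and examine Eq. 2 and the optimal rate in Sec. 5.

## 4 Nuisance Function Estimation

Let $H(u)$ be one plus the logarithm of the smallest size of a sup-norm $u$-net of $\mathcal Q$ contained in $\mathcal Q$. Let $\mathcal Q_j$ be such a net for $u=2^{-j}$, and put
$$H_j=H(2^{-j}),\qquad R_l=\sum_{j=0}^l2^{-j}\sqrt{H_j},\qquad r_n=\inf_{l\ge0}\big(2^{-l}+R_l/\sqrt n\big).$$
Thus $r_n$ is Dudley's bound on the *global* Rademacher complexity of $\mathcal Q$.

**Assumption 4.1 (Entropy).** For some $\alpha>0$, $H(u)\le Lu^{-\alpha}$ for $0<u\le1$.

**Assumption 4.2 (Local features).** For some $\gamma>0$ and every integer $J\ge1$, there is a known feature map $\phi(V)$ with at most $LJ$ coordinates such that:

1. $\mathbb E[\phi\phi^\top]\succeq I/L$.
2. $\phi_j^2\le LJ$ and $\mathbb P(\phi_j\ne0)\le L/J$ for each $j$, and at most $L$ coordinates are nonzero at any point.
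3. Every $m\in\mathcal M$ is within $L_2$-distance $LJ^{-1/\gamma}$ of the span of $\phi$.

For example, suppose $V\in[0,1]^{d'}$ has density bounded above and away from zero, and $\mathcal M$ is a Hölder ball of order $t$. Piecewise polynomials then satisfy Assumption 4.2 with $\gamma=d'/t$.

**Removing the policy function.** Put $\bar\phi(W,X)=\int_0^1\phi(a,W,X)\,da$. Then $\mathbb E\bar\phi=\mathbb E[\phi/p]=\mathbb E[\phi q_0]$. This is the identity of Kallus et al. (2021) with a uniform contrast. Hence
$$g(q):=\mathbb E[\phi\,(q-q_0)]=\mathbb E[\phi q-\bar\phi]$$
can be estimated without $\hat p$. Projecting onto the span of $\phi$ gives, for $q\in\mathcal Q$,
$$\|\operatorname{proj}(q-q_0)\|_2^2\le L|g(q)|^2+L^2J^{-2/\gamma}.\tag{3}$$

**Cross-fold estimator.** Set
$$\kappa=\max\Big\{2+\min(\alpha,\gamma),\ \alpha,\ 2+\frac\gamma2,\ 1+\frac{\alpha+\gamma}2\Big\},\tag{4}$$
and let $l=\lfloor\kappa^{-1}\log_2n\rfloor$, $\epsilon=2^{-l}$ and $J=\lceil\epsilon^{-\gamma}\rceil$. Split the sample into halves with empirical measures $P_{(1)},P_{(2)}$, and define
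$$\hat g_b(q)=P_{(b)}[\phi q-\bar\phi],\qquad \hat q_{\rm cf}\in\arg\min_{q\in\mathcal Q_l}\ \hat g_1(q)^\top\hat g_2(q).\tag{5}$$

Squaring one empirical moment creates a bias of order $J/n$ that varies with $q$. The product in Eq. 5 is unbiased, and its noise-by-noise term has order $\sqrt J/n$. We show that uniformity over $q$ multiplies this term only by $R_l$, which is bounded when $\alpha<2$.

## 5 Theoretical Results

We begin with arbitrary critic classes. All proofs are in Appx. B.

**Theorem 5.1.** Under Assumption 3.1, let $\hat p$ be independent of the sample in Eq. 1, with $|1/\hat p|\le L$. Then, for a constant depending only on $L$,
$$\mathcal R(\hat q_{\rm mm})\le C\big(\delta_n^2+r_n^2+\mathbb E\|1/p-1/\hat p\|_2^2\big).$$

*Remark.* Under Assumption 4.1, $r_n=O(n^{-1/2})$ for $\alpha<2$ and $r_n=O(n^{-1/\alpha})$ for $\alpha>2$. Eq. 2 is therefore valid in this setting when $\alpha<2$. This includes Gaussian-kernel balls on compact domains, the type of class that Wu et al. implement.

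**Theorem 5.2.** Neither complexity term can be removed, whatever the estimator.

1. For each $\alpha>2$ there are a class $\mathcal Q$ satisfying Assumption 4.1 and a two-dimensional class $\mathcal M$ with the following property. For all large $n$, there is a family of laws satisfying Assumption 3.1, with one common policy and $\delta_n\le\sqrt{2/n}$, on which
$$\inf_{\hat q}\sup\mathcal R(\hat q)\ge cn^{-2/\alpha}.$$
2. For each $n$ and $\delta\in[n^{-1/2},1/4]$, there are a two-element class $\mathcal Q$, a class $\mathcal M$, and a family of laws satisfying Assumption 3.1 with $\delta_n\le C\delta$, on which $\inf_{\hat q}\sup\mathcal R(\hat q)\ge c\delta^2$.

*Remark.* In part 1 we may take $\hat p=p$, so Eq. 2 would give risk $O(1/n)$. Hence Theorem 6.2 of Wu et al. cannot hold with the uniform constants asserted in its proof. Part 2 shows that beating the critical radius requires some structure on the critic.

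Local features provide enough structure. The next two theorems are our main result.

**Theorem 5.3.** Under Assumptions 3.1, 4.1 and 4.2, for $n\ge2$,
$$\mathcal R(\hat q_{\rm cf})\le Cn^{-2/\kappa},$$
with an additional factor $\log n$ if $\alpha=2$. The constant depends only on $L,\alpha,\gamma$.

**Theorem 5.4.** For all $\alpha,\gamma>0$ there are a constant $L$, classes $\mathcal Q,\mathcal M$ and feature maps, none depending on $n$, such that for all large $n$,
$$\inf_{\hat q}\sup\mathcal R(\hat q)\ge cn^{-2/\kappa}.$$
The supremum is over laws for which Assumptions 3.1, 4.1 and 4.2 hold. The estimator need not belong to $\mathcal Q$ or be bounded.

The exponent has five regimes.

| Region | Projected error | Source of difficulty |
|---|---|---|
| $\alpha\ge\gamma+2$ | $n^{-1/\alpha}$ | finding the relevant direction in $\mathcal Q$ |
| $\gamma\le\alpha\le\gamma+2$ | $n^{-1/(2+\gamma)}$ | regression over the critic class |
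| $\alpha\le\gamma\le\min(2\alpha,\alpha+2)$ | $n^{-1/(2+\alpha)}$ | regression over the bridge class |
| $\alpha\le2,\ \gamma\ge2\alpha$ | $n^{-2/(4+\gamma)}$ | testing between two bridges |
| $\alpha\ge2,\ \gamma\ge\alpha+2$ | $n^{-2/(2+\alpha+\gamma)}$ | one such test in each dose bin |

*Remark.* The critic's regression rate is unattainable in the first region and suboptimal in the last three, apart from their boundaries with the second. Theorems 5.3 and 5.4 also hold for the outcome bridge when $Y$ is bounded (Appx. B.6).

## 6 Examples

**The $n^{-1/4}$ benchmark.** Wu et al. use bridge errors of order $n^{-1/4}$ to motivate their product condition. By Eq. 4, projected error $o(n^{-1/4})$ is attainable for all classes with exponents $(\alpha,\gamma)$ if and only if
$$\min(\alpha,\gamma)<2\quad\text{and}\quad\max(\alpha,\gamma)<4.$$
The usual entropy analysis requires both exponents to be below 2.

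**Hölder classes.** The third and fourth regimes occur for standard classes.

**Corollary 6.1.** Suppose there are no covariates, $(A,Z)\in[0,1]^d$ and $(A,W)\in[0,1]^{d'}$, with $2\le d\le d'$. Let $\mathcal Q$ be a Hölder ball of order $s>d/2$ and radius at least 2. Let $\mathcal M$ be a Hölder ball of order $0<t\le s$ and sufficiently large radius. Consider all laws satisfying Assumption 3.1 for which $(A,W)$ has density in $[1/2,2]$. The minimax projected error is of order
$$n^{-s/(2s+d)}+n^{-2t/(4t+d')}.$$

For instance, take $s=t=2$, a scalar $Z$ and a five-dimensional $W$. The optimal rate is $n^{-2/7}$, which passes the $n^{-1/4}$ benchmark. Regression over the critic class has rate $n^{-1/5}$.

## 7 Conclusion

Under entropy and local approximation conditions, the critic's regression exponent is worst-case optimal exactly on the strip $\gamma\le\alpha\le\gamma+2$. A more complex bridge class makes it unattainable. A less complex one lets a cross-fold estimator beat it.

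**Limitations and future work.** Outside Corollary 6.1, our lower bounds concern the worst classes with given exponents, and particular classes may be easier. The estimator searches a net, so we make no claim of computational efficiency. Our results concern projected error averaged over doses. They do not give minimax rates for the dose-response curve itself. The logarithmic gap at $\alpha=2$ remains.

## Appendix A Preliminaries

Constants $c,C>0$ depend only on the fixed model parameters. Suprema are assumed measurable.

### A.1 Concentration and chaining

We use symmetrization, the contraction principle and the following facts. The first three are in Boucheron et al. (2013), and the fourth is Theorem 14.1 of Wainwright (2019).

- **(F1)** If $\|f\|_2\le s$ and $\|f\|_\infty\le B$, then $|(P_n-P)f|\le C(s\sqrt{x/n}+Bx/n)$ with probability at least $1-2e^{-x}$. The expected maximum over $e^H$ such functions obeys the same bound with $x=H\ge1$.
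- **(F2)** If $G$ is convex and $B$-Lipschitz on $\mathbb R^n$, then $\mathbb P(G(\omega)>\mathbb EG(\omega)+x)\le e^{-x^2/(8B^2)}$.
- **(F3)** For any class of functions as in (F1), $G=\sup_f|(P_n-P)f|$ satisfies $\operatorname{Var}G\le C(s^2+B\,\mathbb EG)/n$.
- **(F4)** Let $\Delta=\sup_{m\in\mathcal M}\big(|P_nm^2-Pm^2|-\frac12Pm^2\big)$. For $x\ge L\delta_n$, $\mathbb P(\Delta>x^2/2)\le Ce^{-cnx^2}$. Hence $\mathbb E\Delta\le C(\delta_n^2+1/n)$.

For $q\in\mathcal Q_l$, set $\pi_lq=q$, let $\pi_{j-1}q$ be a nearest point of $\mathcal Q_{j-1}$ to $\pi_jq$, and set $\pi_{-1}q=0$. The link $f_j=\pi_jq-\pi_{j-1}q$ is determined by $\pi_jq$. It takes at most $e^{H_j}$ values and satisfies $\|f_j\|_\infty\le C2^{-j}$. Let $\mathcal Q_l^*$ be the set of all $\pi_jq$ with $-1\le j\le l$.

The next lemma is a Chevet-type inequality. It makes the two complexities add, and localizes only the critic.

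**Lemma A.1.** Fix the sample, write $q_i$ for the value of $q$ at observation $i$, and let $\mathcal T\subset\mathbb R^n$ be bounded. Put $\rho^2=\sup_{m\in\mathcal T}n^{-1}\sum_im_i^2$ and $\hat R=\mathbb E_\omega\sup_{m\in\mathcal T}|n^{-1}\sum_i\omega_im_i|$. Then
$$\Big\|\max_{q\in\mathcal Q_l^*}\sup_{m\in\mathcal T}\Big|\frac1n\sum_i\omega_iq_im_i\Big|\Big\|_{L_2(\omega)}\le C\Big(\hat R+\frac{\rho R_l}{\sqrt n}\Big).$$

*Proof.* For a link $f$ at level $j$, let $G_f=\sup_m|n^{-1}\sum_i\omega_if_im_i|$. Contraction gives $\mathbb EG_f\le C2^{-j}\hat R$. Also, $G_f$ is convex and $C2^{-j}\rho/\sqrt n$-Lipschitz in $\omega$. By (F2) and a union bound,
$$\|\max_fG_f\|_{L_2(\omega)}\le C2^{-j}\big(\hat R+\rho\sqrt{H_j/n}\big).$$
Sum over $j$. ∎

### A.2 A family of proximal laws

Take no covariates, let $U=W$ be uniform on a unit cube, and set all potential outcomes to zero. The conditional independences in Sec. 3 then hold. Let $Z$ also take values in a unit cube, and define
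$$p(a,z\mid w)=1+\tau\lambda(a,w)\{\zeta(z)+\mu\sigma(a)\}.\tag{6}$$
Here $0<\tau\le1/4$, $0<\mu\le1/2$, $|\lambda|\le1$, $|\zeta|\le2$, $\sigma(a)\in\{\pm1\}$, and
$$\int\zeta=0,\qquad\int\zeta^2=1,\qquad\int\lambda\,dw=0,\qquad\int\lambda\sigma\,da=0.$$
This is a density, and it is at least $3/8$. Direct integration gives
$$p(a\mid w)=1+\tau\mu\sigma\lambda\in[7/8,9/8],\qquad q_0(a,z)=1-\mu\sigma(a)\zeta(z).$$

For any $q$, put $u(a)=\int q\,dz$ and $v(a)=\int q\zeta\,dz$. Then
$$\operatorname{proj}(q-q_0)=\frac{u-1+\tau\lambda(v+\mu\sigma u)}{1+\tau\mu\sigma\lambda}.\tag{7}$$
Let $\bar\lambda(a)=\int\lambda^2dw$. Since $\int\lambda\,dw=0$,
$$\|\operatorname{proj}(q-q_0)\|_2^2\ge\frac12\int\big\{(u-1)^2+\tau^2\bar\lambda(v+\mu\sigma u)^2\big\}da\ge\frac{\tau^2}4\int\bar\lambda\,(v+\mu\sigma)^2da.\tag{8}$$

For an interval $I$, let $e_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. The Rademacher functions $\zeta_j=\sum_{|I|=2^{-j}}e_I$, summed over dyadic intervals, are orthonormal on $[0,1]$.

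## Appendix B Proofs and Derivation

### B.1 Proof of Theorem 5.1

Condition on $\hat p$ and put $\delta=\delta_n+r_n\ge n^{-1/2}$. Let
$$G=\sup_{q\in\mathcal Q}\ \sup_{m\in\mathcal M,\ \|m\|_2\le\delta}|(P_n-P)[(q-1/\hat p)m]|.$$
Symmetrize, and apply Lemma A.1 to the sample values of these $m$. Replacing $\mathcal Q$ by $\mathcal Q_l$ costs at most $2^{-l}\rho$, and contraction handles the term with $1/\hat p$. Thus
$$\mathbb EG\le C\big(\overline R_n(\delta)+r_n\mathbb E\rho\big).$$
Star-shapedness gives $\overline R_n(\delta)\le\delta\delta_n$, and (F4) gives $\mathbb E\rho^2\le C\delta^2$. Hence $\mathbb EG\le C\delta^2$. By (F3), $S=G/\delta$ satisfies $\mathbb ES^2\le C\delta^2$.

Rescaling $m$ shows that, for all $q$ and $m$,
$$|(P_n-P)[(q-1/\hat p)m]|\le S(\|m\|_2+\delta).$$
Write $\Delta_p=\|1/p-1/\hat p\|_2$. For every $m$,
$$\Phi(q_0,m)\le(\Delta_p+S)\|m\|_2+S\delta-\tfrac14\|m\|_2^2+\tfrac\Delta2\le(\Delta_p+S)^2+S\delta+\tfrac\Delta2.$$
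Let $r=\|\operatorname{proj}(\hat q_{\rm mm}-q_0)\|_2$. The choice $m=\frac12\operatorname{proj}(\hat q_{\rm mm}-q_0)\in\mathcal M$ gives
$$\Phi(\hat q_{\rm mm},m)\ge\tfrac5{16}r^2-\tfrac12(\Delta_p+S)r-S\delta-\tfrac\Delta2.$$
Minimality in Eq. 1 now yields $r^2\le C(\Delta_p^2+S^2+\delta^2+\Delta)$. Take expectations. ∎

### B.2 Proof of Theorem 5.2

**Part 1: the classes.** For $l\ge4$, put $n_l=2^{\lceil l\alpha\rceil}$ and $N_l=n_l^2$. There is a multiset $\mathcal S_l\subset\{\pm1\}^{N_l}$ of size $4N_l16^{n_l}$ such that
$$\Big|\operatorname{avg}_{\theta\in\mathcal S_l}\prod_{j\in B}\theta_j\Big|\le4^{-n_l}\quad\text{for every nonempty }B.\tag{9}$$
Indeed, for independent uniform draws, Hoeffding's inequality bounds the failure probability by $2^{N_l+1}e^{-2N_l}<1$.

Divide $[0,1]$ into $N_l$ equal intervals $I_j$ and write $\zeta_\theta=\sum_j\theta_je_{I_j}$. Define
$$\mathcal Q=\bigcup_{l\ge4}\big\{1-(2^{-l}/\tau)\zeta_\theta:\ \theta\in\mathcal S_l,\ \tau\in\{1/4,1/8\}\big\}.$$
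Level $l$ has log-cardinality at most $C2^{l\alpha}$ and lies within $8\cdot2^{-l}$ of the constant 1. Assumption 4.1 follows.

Set $\lambda(a,w)=\zeta_0(a)\zeta_0(w)$, and let $\mathcal M$ consist of all functions of $\lambda$ bounded by 1. It is two-dimensional, so $\overline R_n(\delta)\le\delta\sqrt{2/n}$.

**The laws.** Take the smallest $l$ with $n_l\ge n$. Write $\epsilon=2^{-l}\asymp n^{-1/\alpha}$ and $N=N_l\in[n^2,Cn^2]$. In Eq. 6, use $\zeta=\zeta_\theta$, $\sigma=1$ and $\mu=\epsilon/\tau$, with $(\theta,\tau)$ uniform on $\mathcal S_l\times\{1/4,1/8\}$. Every policy equals $1+\epsilon\lambda$, and Eq. 7 gives closedness.

**The Bayes risk.** Put $v_j(a)=\int\hat q(a,z)e_{I_j}(z)dz$. By Eq. 8, the loss is at least $\frac14\int(\tau\theta^\top v(a)+\epsilon)^2da$.

Fix $a$, and fix a sample whose $Z_i$ lie in distinct intervals. Its likelihood relative to the uniform law is $\ell\prod_j(1+\tau b_j\theta_j)$. Here $\ell=\prod_i(1+\epsilon\lambda_i)$ with $\lambda_i=\lambda(A_i,W_i)$, and
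$$b_j=\frac{\lambda_ie_{I_j}(Z_i)}{1+\epsilon\lambda_i}\ \text{ if }Z_i\in I_j,\qquad b_j=0\ \text{ if }I_j\text{ is empty}.$$
In particular $|b_j|\le2$. Consider the polynomial
$$F_\tau(\theta)=(\tau\theta^\top v+\epsilon)^2\prod_j(1+\tau b_j\theta_j).$$

First let $\theta$ be uniform on the whole cube. The product tilts it to independent signs with means $\tau b_j$, so
$$\mathbb EF_\tau=(\tau^2b^\top v+\epsilon)^2+\tau^2\sum_jv_j^2(1-\tau^2b_j^2).$$
Since $(4x+\epsilon)^2+(x+\epsilon)^2\ge9\epsilon^2/17$ for every $x$,
$$\mathbb EF_{1/4}+\mathbb EF_{1/8}\ge(\epsilon^2+|v|^2)/22.$$

Now reduce $F_\tau$ using $\theta_j^2=1$. Its absolute coefficients sum to at most $(3/2)^n(N+1)(\epsilon^2+|v|^2)$. By Eq. 9, averaging over $\mathcal S_l$ changes its mean by at most $4^{-n}$ times this amount. For large $n$, uniformly in $v$, the two averages over $\mathcal S_l$ therefore sum to at least $\epsilon^2/44$.

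Under the uniform law, $\ell$ has mean one and is independent of the $Z_i$. Their intervals are distinct with probability at least $1-n^2/(2N)\ge1/2$. Integrating over these samples and over $a$ gives Bayes risk at least $c\epsilon^2$.

**Part 2.** In Eq. 6 take $\tau=\delta$, $\mu=1/2$, $\zeta=\zeta_0$ and constant $\sigma=\pm1$. Let $\lambda=\zeta_0(a)\zeta_j(w)$, with $j$ uniform on $\{1,\dots,N\}$ and $N=\lceil4e^{2n\delta^2}\rceil$. Set $\mathcal Q=\{1\pm\zeta_0/2\}$.

By orthogonality, each of the two mixtures over $j$ has $\chi^2$-divergence
$$\{(1+5\delta^2/4)^n-1\}/N\le1/4$$
from the uniform law. Their total variation distance is therefore at most $1/2$. Eq. 8 and $(v+\mu)^2+(v-\mu)^2\ge2\mu^2$ give risk at least $c\delta^2$.

Let $\mathcal M$ be the symmetric star hull of the $2N$ nonzero functions arising in Eq. 7. Each is bounded by $2\delta$. Hence $\overline R_n\le C\delta\sqrt{\log(4N)/n}\le C\delta^2$ at every radius, and we may take $\delta_n\le C\delta$. ∎

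### B.3 Proof of Theorem 5.3

Write $R=R_l$, and first suppose $\alpha\ne2$. Then $R\le C\epsilon^{-(\alpha/2-1)_+}$. Since $n\ge\epsilon^{-\kappa}$,
$$\frac{R^2}n\le C\epsilon^2,\qquad\frac{\sqrt JR}n\le C\epsilon^2,\qquad\frac{\epsilon^{-\min(\alpha,\gamma)}}n\le\epsilon^2,\qquad J\le Cn^2.\tag{10}$$
Define
$$D=\max_{q\in\mathcal Q_l}\Big(\big|\hat g_1(q)^\top\hat g_2(q)-|g(q)|^2\big|-\tfrac12|g(q)|^2\Big)_+.$$
We show that $\mathbb ED\le C\epsilon^2$.

**(i) Feature bounds.** Locality gives $(x^\top\phi)^2\le L\sum_jx_j^2\phi_j^2$. Also $1/p=\operatorname{proj}(q_0)\le L$. With Jensen's inequality for $\bar\phi$, we obtain for every vector $x$
$$\|x^\top\phi\|_2+\|x^\top\bar\phi\|_2\le C|x|,\qquad\|x^\top\phi\|_\infty+\|x^\top\bar\phi\|_\infty\le C\sqrt J\,|x|_\infty.\tag{11}$$
Moreover, $|g(q)|_\infty\le C/\sqrt J$ and $|g(q)|\le C\|q-q_0\|_\infty$.

**(ii) Uniform size of the noise.** Put
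$$\eta_b(f)=(P_{(b)}-P)[\phi f],\qquad\bar\eta_b=(P_{(b)}-P)\bar\phi,\qquad\xi_b(q)=\eta_b(q)-\bar\eta_b,$$
so that $\hat g_b=g+\xi_b$. Define
$$\Xi_b=\max_{q\in\mathcal Q_l^*}|\xi_b(q)|,\qquad\Gamma_b=\max_{q\in\mathcal Q_l^*}\|\phi^\top\xi_b(q)\|_\infty,\qquad\Lambda_b=1+J\max_jP_{(b)}(\phi_j\ne0).$$
Let $\bar\Lambda=1+J\log n/n$. Apply (F1) to the functions $J\mathbb I(\phi_j\ne0)$ and $\sqrt J\bar\phi_j$. This gives $\mathbb E\Lambda_b+\sqrt J\,\mathbb E|\bar\eta_b|_\infty\le C\bar\Lambda$. Since $|\eta_b(q)|_\infty\le C\Lambda_b/\sqrt J$, Eq. 11 yields $\mathbb E\Gamma_b\le C\bar\Lambda$.

Next symmetrize, and apply Lemma A.1 to $\mathcal T=\{(x^\top\phi(V_i))_i:|x|\le1\}$. Here $\hat R\le C\sqrt{J/n}$ and $\rho^2\le C\Lambda_b$. Also $\mathbb E|\bar\eta_b|^2\le CJ/n$. Therefore
$$\mathbb E\Xi_b^2\le C(J+\bar\Lambda R^2)/n\le C(J+R^2)/n,\tag{12}$$
where the last step uses $R^2\log n/n\le C$.

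**(iii) The case $\alpha\ge\gamma$.** Eqs. 10 and 12 give $\mathbb E\Xi_b^2\le C\epsilon^2$. Since
$$\big|\hat g_1^\top\hat g_2-|g|^2\big|\le|g|(\Xi_1+\Xi_2)+\Xi_1\Xi_2,$$
we obtain $\mathbb ED\le C\epsilon^2$.

**(iv) The case $\alpha<\gamma$.** Now $H_l/n\le C\epsilon^2$ and $R^2\le4H_l\le CJ$. Expand
$$\hat g_1^\top\hat g_2-|g|^2=g^\top\xi_1+g^\top\xi_2+\xi_1^\top\xi_2.$$
By step (i), the function $g(q)^\top(\phi q-\bar\phi)$ has sup-norm at most $C$ and $L_2$-norm at most $C|g(q)|$. So (F1) gives $|g^\top\xi_b|\le|g|^2/4+Cx/n$ with probability at least $1-2e^{-x}$. A union bound yields
$$\mathbb E\max_{q\in\mathcal Q_l}\big(|g^\top\xi_b|-|g|^2/4\big)_+\le CH_l/n\le C\epsilon^2.$$

For the last term, telescope along the chain:
$$\xi_1(q)^\top\xi_2(q)=\bar\eta_1^\top\bar\eta_2+\sum_{j=0}^l\big\{\xi_1(\pi_jq)^\top\eta_2(f_j)+\eta_1(f_j)^\top\xi_2(\pi_{j-1}q)\big\}.$$
Independence and Eq. 11 give $\mathbb E(\bar\eta_1^\top\bar\eta_2)^2\le CJ/n^2$.

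Conditional on fold 1, the first term in braces is a centered average of $\xi_1(\pi_jq)^\top\phi f_j$. There are at most $e^{H_j}$ such functions. Their $L_2$-norms are at most $C2^{-j}\Xi_1$, and their sup-norms are at most $C2^{-j}\Gamma_1$. Apply (F1), and treat the other term by conditioning on fold 2. With step (ii), this gives
$$\mathbb E\max_{q\in\mathcal Q_l}|\xi_1^\top\xi_2|\le C\Big(\frac{\sqrt JR}n+\frac{\bar\Lambda}n\sum_{j=0}^l2^{-j}H_j\Big).$$
The sum is at most $\min(2H_l,R^2/\epsilon)$. By Eq. 10, the right side is at most
$$C\Big(\frac{\sqrt JR}n+\frac{H_l}n+\frac{JR^2\log n}{n^2\epsilon}\Big)\le C(\epsilon^2+\epsilon^3\log n)\le C\epsilon^2.\tag{13}$$

**(v) Conclusion.** Choose $q^*\in\mathcal Q_l$ within $\epsilon$ of $q_0$. Minimality in Eq. 5 gives
$$\tfrac12|g(\hat q_{\rm cf})|^2\le\tfrac32|g(q^*)|^2+2D\le C\epsilon^2+2D.$$
Eq. 3 completes the proof for $\alpha\ne2$.

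If $\alpha=2$, then $R\le C\log n$. The first bound in Eq. 10 still holds because $\kappa>2$, and the second gains a factor $\log n$. Eq. 13 becomes $C(\epsilon^2\log n+\epsilon^3\log^3n)\le C\epsilon^2\log n$. The other steps are unchanged. ∎

### B.4 Proof of Theorem 5.4

We first bound the information about one dose bin.

Divide the dose range into $k$ equal bins, and let $\sigma$ be an unknown sign on each bin. Divide the part of $(a,w)$-space above each bin into $k'$ cells of equal volume. On each cell $B$, fix a function $\psi_B$ supported on $B$ with $|\psi_B|\le1$ and $\int\psi_B^2\ge c_0/(kk')$. Require its integrals in $a$ and in $w$ to vanish separately. In Eq. 6, take $\zeta$ known and $\lambda=\sum_B\theta_B\psi_B$ with unknown signs $\theta_B$.

**Lemma B.1.** There is an absolute constant $c_1>0$ such that, if
$$\mathcal I:=\frac{n\tau^2\mu^2}k\min\Big(1,\frac{n\tau^2}{kk'}\Big)\le c_1,$$
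then every estimator has risk at least $c_0\tau^2\mu^2/8$ for some law in this family.

*Proof.* Let $\bar P_\sigma$ be the sample law averaged over independent uniform $\theta_B$. Suppose $\sigma,\sigma'$ differ in one bin. We claim that $\mathrm{KL}(\bar P_\sigma\|\bar P_{\sigma'})\le C\mathcal I$.

Convexity and $\mathrm{KL}\le\chi^2$ give the bound $Cn\tau^2\mu^2/k$. It remains to treat the case $n\tau^2\le kk'$.

Every cell has probability $1/(kk')$ under every law. Given the cell labels of the observations, different cells are independent under each mixture. In an affected cell containing $N$ observations, the two likelihoods relative to the uniform law are
$$F_\pm=\frac12\sum_{\theta=\pm1}\prod_{i=1}^N\{1+\theta\tau(S_i\pm\mu S_i')\},\qquad S=\psi_B\zeta,\quad S'=\psi_B.$$
The arithmetic-geometric mean inequality gives $F_\pm\ge(1-9\tau^2)^{N/2}\ge e^{-9N\tau^2}$.

Under the uniform law, $S$ and $S'$ are centered and orthogonal, with second moments at most one. Distinct monomials in the expansion of $F_\pm$ are therefore orthogonal. Each monomial surviving in $F_+-F_-$ has an odd number of factors $S_i$ and an odd number of factors $S_i'$. Selecting one factor of each kind gives
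$$\|F_+-F_-\|_2^2\le4N(N-1)\tau^4\mu^2(1+2\tau^2)^{N-2}.$$
The cell thus contributes at most $CN(N-1)\tau^4\mu^2e^{11N\tau^2}$ to the divergence.

For $N\sim\operatorname{Bin}(n,1/(kk'))$ and $n\tau^2\le kk'$, the binomial generating function gives
$$\mathbb E\big[N(N-1)e^{11N\tau^2}\big]\le C\{n/(kk')\}^2.$$
Summing over the $k'$ affected cells proves the claim.

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. In Eq. 8, neither $\bar\lambda$ nor the definition of $v$ involves $\theta$, and $\bar\lambda$ has integral at least $c_0/k$ on each bin. Average over $\sigma$, pairing sign vectors that differ in one bin, and use $(v+\mu)^2+(v-\mu)^2\ge2\mu^2$. Each bin contributes at least $c_0\tau^2\mu^2/(8k)$. ∎

**The critic class.** Fix $\nu\in[0,\gamma]$, to be chosen below. Set $k_l=2^{\lceil l\nu\rceil}$ and $k_l'=2^{\lceil l(\gamma-\nu)\rceil}$. Let $\Pi_l$ be the regular $2k_l\times2k_l'$ grid on the $(a,w)$-square. These grids are nested and have $\asymp2^{l\gamma}$ rectangles. Define
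$$\mathcal M=\bigcup_{l\ge0}\{m:\ m\text{ is constant on each rectangle of }\Pi_l,\ \|m\|_\infty\le2^{1-l}\}.$$
This class is bounded, symmetric and star-shaped.

For $2^{j\gamma}\le J<2^{(j+1)\gamma}$, let $\phi$ be $\sqrt J$ times the vector of indicators of $\Pi_j$. Members of $\mathcal M$ at levels $l\le j$ lie in its span. The others have norm at most $2J^{-1/\gamma}$. Assumption 4.2 therefore holds for all laws in Eq. 6.

In the first two cases below, take the smallest $l$ for which $\epsilon=2^{-l}$ satisfies $n\epsilon^\kappa\le\min(c_1,1)$. Then $\epsilon\asymp n^{-1/\kappa}$. Apply Lemma B.1 with $k=k_l$, $k'=k_l'$ and $\psi_{I\times I'}(a,w)=e_I(a)e_{I'}(w)$.

**Case 1: rows 2, 3 and 5 of the table.** With $\nu=\min(\alpha,\gamma)$, we have $\kappa=\max\{2+\nu,\,1+(\nu+\gamma)/2\}$. Let
$$\mathcal Q=\bigcup_{j\ge1}\{1-2^{-j}\sigma(a)\zeta_j(z):\ \sigma\text{ is a sign on each of }k_j\text{ equal bins}\}.$$
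Level $j$ has log-cardinality at most $2\cdot2^{j\alpha}$ and lies within $2^{-j}$ of 1. Hence Assumption 4.1 holds.

Take $\tau=1/4$, $\mu=\epsilon$ and $\zeta=\zeta_l$. In Eq. 7, every $q\in\mathcal Q$ has $u=1$. If $q$ is at level $l$, then $v=\pm\epsilon$ on each bin, and otherwise $v=0$. This verifies closedness. Finally,
$$\mathcal I\le\min(n\epsilon^{2+\nu},\,n^2\epsilon^{2+\nu+\gamma})\le c_1,$$
so the risk is at least $c\epsilon^2$.

**Case 2: row 4.** Here $\kappa=2+\gamma/2$. Take $\nu=0$, $\mathcal Q=\{1\pm\zeta_0/2\}$, $\zeta=\zeta_0$, $\mu=1/2$ and $\tau=\epsilon$. Eq. 7 again gives closedness. Since $\mathcal I\le n^2\epsilon^{4+\gamma}\le c_1$, the risk is at least $c\epsilon^2$.

**Case 3: row 1.** Here $\kappa=\alpha>2$. Take $\nu=0$, and use the bridge class and laws of Theorem 5.2(1). Their two-dimensional critic class is contained in level 0 of $\mathcal M$. ∎

### B.5 Proof of Corollary 6.1

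The classical entropy bound for Hölder balls gives $\alpha=d/s<2$. Piecewise polynomials give $\gamma=d'/t\ge\alpha$. Then $\kappa=\max(2+\alpha,\,2+\gamma/2)$, and Theorem 5.3 gives the upper bound.

For the lower bounds, divide a unit cube into cubes $B$ of side $\varrho$. Let $\psi_B$ be rescaled tensor products of one nonzero smooth function that has compact support in $(0,1)$, mean zero and sup-norm at most one.

**The second term.** Use cubes in $(a,w)$. Apply Lemma B.1 with $k=1$, $k'=\varrho^{-d'}$, $\tau=\varrho^t/4$ and $\zeta=\sqrt2\cos(2\pi z_1)$. Take $\mu$ to be a constant small enough that $q_0\in\mathcal Q$.

For $q\in\mathcal Q$, the functions $u$, $v$ and $\tau\lambda$ have bounded Hölder norms of order $t$. So Eq. 7 gives closedness. Since $\mathcal I\le n^2\varrho^{4t+d'}$, we may take $\varrho\asymp n^{-2/(4t+d')}$. The risk is then at least $cn^{-4t/(4t+d')}$.

**The first term.** Let $U=W$ be uniform and let $Z$ be its first $d-1$ coordinates. Using cubes in $(a,z)$, set
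$$p(a\mid w)=1+c\varrho^s\sum_B\theta_B\psi_B(a,z).$$
For small $c$, $q_0=1/p$ belongs to $\mathcal Q$. The projection is the identity on functions of $(a,z)$, so closedness follows from $t\le s$.

Flipping one sign changes $q_0$ only on its cube, by an amount of order $\varrho^{2s+d}$ in squared norm. The corresponding divergence is at most $Cn\varrho^{2s+d}$. Assouad's argument with $\varrho\asymp n^{-1/(2s+d)}$ gives risk at least $cn^{-2s/(2s+d)}$. ∎

### B.6 The outcome bridge

An outcome bridge solves $\mathbb E[Y-h_0(A,W,X)\mid A,Z,X]=0$. Suppose $|Y|\le L$, put $V=(A,Z,X)$, and impose the same assumptions on its bridge and critic classes.

For the upper bound, replace $\bar\phi$ by $Y\phi(V)$. The moment identity and Eq. 11 still hold, so the proof of Theorem 5.3 applies unchanged.

For the lower bound, let $(A,Z)$ be uniform and $Y\in\{\pm1\}$. Give $(W,Y)$ the conditional density
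$$1+\tau\lambda(a,z)\{\zeta(w)+\mu\sigma(a)y\}$$
relative to the uniform law. The proximal independences hold with $U=(W,Y)$ and $Y(a)=Y$. The function $h_0=\mu\sigma\zeta$ is a bridge. With $u=\int h\,dw$ and $v=\int h\zeta\,dw$,
$$\operatorname{proj}(h-h_0)=u+\tau\lambda(v-\mu\sigma).$$
This gives Eq. 8 with $-v$ in place of $v$, and closedness for the classes $\{1-q:q\in\mathcal Q\}$.

In Lemma B.1, the score $S'$ becomes $\psi_BY$, which has the same moment and orthogonality properties. In Appx. B.2, the roles of $Z$ and $W$ are exchanged, and $1+\epsilon\lambda_i$ becomes $1+\epsilon\lambda_iY_i$. The three cases of Theorem 5.4 then give the same lower bounds. ∎
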